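# On the Limits of Hamiltonian Monte Carlo with Unbiased Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou and Gu (2021) proved that unadjusted leapfrog Hamiltonian Monte Carlo (HMC) converges with any unbiased gradient estimator whose variance stays bounded along the trajectory. We determine what the best such estimator can achieve. We keep their setting: the potential is a strongly convex sum of $n$ smooth components, the integration time is $1/(4\sqrt L)$ for smoothness constant $L$, and the last iterate must have 2-Wasserstein error $\epsilon/\sqrt L$. The cost counts leapfrog steps and component queries beyond one free pass over the data. For fixed dimension, fixed condition number $\kappa\ge2$ and small $\epsilon$, the optimal cost over all conditionally unbiased estimators is
$$\min\{\epsilon^{-1},\,n^{2/3}\epsilon^{-1/3}\}+\epsilon^{-1/2}$$
up to logarithmic factors. The lower bound allows unlimited memory, adaptive queries at arbitrary points, and noise that depends on the whole history. It is attained by control variates when $\epsilon\ge1/n$, and by SVRG when $\epsilon\le1/n$. Thus $\epsilon$ can be replaced by $\sqrt\epsilon$ in the best rates of Zou and Gu, and no unbiased estimator does polynomially better.

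## 1. Introduction

Stochastic gradient HMC samples from $\pi\propto e^{-f}$ by simulating Hamiltonian dynamics with a cheap estimate of $\nabla f$. When $f$ is a sum over $n$ observations, the available estimates include mini-batch gradients (SG), SVRG (Johnson & Zhang, 2013), SAGA (Defazio et al., 2014) and control variate gradients (CVG; Baker et al., 2019).

Zou and Gu (2021) analyze all four through one theorem, which asks only for unbiasedness and a variance bound. With dimension and condition number suppressed, they obtain gradient complexity $\widetilde O(\epsilon^{-2})$ for CVG-HMC and $\widetilde O(n^{2/3}\epsilon^{-2/3}+\epsilon^{-1})$ for SVRG-HMC and SAGA-HMC.

Because their theorem accepts any unbiased estimator, it invites the design of better ones. An estimator could store every gradient it has seen, interpolate between them, query ahead along the trajectory, or shape its noise to cancel other errors. We ask how much such designs can gain.

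Gaussian examples alone do not settle this question. An estimator can learn a quadratic potential and then return its gradient without noise, using rare corrections to remain unbiased on other targets. On a non-Gaussian target the dynamics are nonlinear, so mean-zero noise creates a drift, which might offset the variance that the noise adds. Our main task is to rule out this cancellation on targets that are expensive to learn.

Our contributions, all in the setting of Section 3, are as follows.

- We prove a lower bound for every conditionally unbiased estimator. In dimension $d$, with $\kappa\ge2$ and $\delta=\epsilon/\sqrt d$ small, the cost is $\widetilde\Omega(\min\{\delta^{-1},n^{2/3}\delta^{-1/3}\}+\delta^{-1/2})$. Accuracy is required only of the law of the last iterate.
- We sharpen the analysis of two existing algorithms without adding smoothness assumptions. For fixed $d$ and $\kappa$, CVG-HMC costs $\widetilde O(\epsilon^{-1})$. SVRG-HMC, with epochs aligned to proposals, costs $\widetilde O(n+n^{2/3}\epsilon^{-1/3}+\epsilon^{-1/2})$.
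- For fixed $d$ and $\kappa\ge2$, these bounds match up to logarithms. One should switch from CVG to SVRG at $n\asymp\epsilon^{-1}$, whereas the earlier bounds suggest $n\asymp\epsilon^{-2}$.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between lines. A tilde hides logarithmic factors, and $\mathcal W_2$ is the 2-Wasserstein distance.

## 2. Additional Related Work

### 2.1. Existing Upper Bounds

The rate $n^{2/3}\epsilon^{-2/3}$ also appears for variance-reduced underdamped Langevin methods (Zou et al., 2018; Hu et al., 2021). These analyses compare trajectories, so the gradient noise enters through its standard deviation.

The effect of noise on the law can be smaller. Lu et al. (2025) study the bias of test-function averages for kinetic Langevin schemes with SG, SVRG and SAGA. Paulin and Whalley (2026) obtain first-order Wasserstein bias for a stochastic gradient kinetic Langevin scheme through Gaussian convolution inequalities. Our treatment of CVG uses their idea. For SVRG we must also handle noise that has memory and depends on the momentum.

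### 2.2. Existing Lower Bounds

The closest result is due to Hu et al. (2021). They show that order $n+d^{1/3}n^{2/3}\epsilon^{-2/3}$ queries are necessary to approximate an underdamped Langevin trajectory in mean square. That bound does not constrain the law of a sample, and Theorem 5.1 goes below it for fixed $d$.

Chatterji et al. (2022), Chen et al. (2026) and Ou and Wang (2026) prove sampling lower bounds in which the noise is part of the problem. In our model the algorithm designs the noise. Nagapetyan et al. (2017) and Brosse et al. (2018) study the limitations of particular Langevin estimators. Johndrow et al. (2020) give cost lower bounds for subsampling chains with a fixed collection of control variates.

No polynomial lower bound in the accuracy holds for all finite-sum samplers in total variation. Chen et al. (2026) achieve polylogarithmic dependence using rejection steps. The barrier proved here belongs to unadjusted HMC with unbiased gradients.

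### 2.3. Comparison and Sources of the Techniques

*Table 1. Costs for fixed $d$ and $\kappa\ge2$, omitting logarithms and the initial pass.*

| Estimator | Zou & Gu (2021) | This paper |
|---|---|---|
| CVG, upper bound | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| SVRG, upper bound | $n^{2/3}\epsilon^{-2/3}+\epsilon^{-1}$ | $n+n^{2/3}\epsilon^{-1/3}+\epsilon^{-1/2}$ |
| Any unbiased estimator, lower bound | none | $\min\{\epsilon^{-1},n^{2/3}\epsilon^{-1/3}\}+\epsilon^{-1/2}$ |

Chen et al. (2014) observed that gradient noise heats Hamiltonian dynamics. Bumps with random signs are classical in lower bounds for integration (Bakhvalov, 1959). Lemma A.3 adapts the survey-sampling variance bound of Godambe and Joshi (1965) to sequential queries, and Lemma C.1 is a discrete estimate of van der Corput type. Lemma B.1 follows the co-coercivity approach to HMC contraction (Chen & Vempala, 2019; Bou-Rabee & Marsden, 2022). The operator decomposition in Lemma B.2 is standard in hypocoercivity (Villani, 2009).

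## 3. HMC with Unbiased Stochastic Gradients

Multiplying positions and the step size by $\sqrt L$ reduces the smoothness constant to one. Zou and Gu take $L$ of order $n$, so their target error $\epsilon/\sqrt n$ becomes a constant multiple of $\epsilon$. We also move the initial point to the origin and write $F_i$ for $n$ times their $i$-th component.

**Assumption 3.1.** The potential is $f=n^{-1}\sum_{i=1}^nF_i$ on $\mathbb R^d$. Each $\nabla F_i$ is 1-Lipschitz, $f$ is $\kappa^{-1}$-strongly convex, and its minimizer satisfies $|x^*|^2\le\kappa d$.

**Algorithm 1** (Zou & Gu, 2021). Fix positive integers $K,T$, and set $\eta=1/(4K)$ and $x^{(0)}=0$. For each proposal $t=0,\dots,T-1$, set $q_0=x^{(t)}$ and draw a fresh $p_0\sim N(0,I)$. For $k=0,\dots,K-1$, compute
$$q_{k+1}=q_k+\eta p_k-\tfrac{\eta^2}{2}g_k,\qquad p_{k+1}=p_k-\tfrac\eta2g_k-\tfrac\eta2g_{k+1/2}.$$
Here $g_k$ and $g_{k+1/2}$ are returned by calls to the estimator at $q_k$ and $q_{k+1}$. Set $x^{(t+1)}=q_K$. The output is $x^{(T)}$, whose law we denote by $\mu_T$.

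The integers $K,T$ may depend on $n,d,\kappa,\epsilon$, but not otherwise on the instance.

## 4. General Lower Bound for Stochastic Gradient HMC Algorithms

**Definition 4.1 (Unbiased estimator).** An estimator is a randomized procedure with access to the whole history, including momenta, earlier queries and its own earlier random choices. In each call it makes finitely many adaptive queries $(i,x)\mapsto(F_i(x),\nabla F_i(x))$ and returns a vector. It is *unbiased* if, on every instance satisfying Assumption 3.1, the vector $g$ returned at $q$ is integrable and
$$\mathbb E[g\mid\text{history before the call}]=\nabla f(q).$$

**Definition 4.2 (Cost).** The estimator may make $n$ free queries before the first proposal. Let $Q$ be the supremum, over instances, of the expected number of other queries. The cost is $TK+Q$.

SG, SVRG, SAGA and CVG satisfy Definition 4.1. Estimators with a conditional bias, such as random reshuffling, do not. Define
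$$\mathcal C(n,\delta)=\min\{\delta^{-1},n^{2/3}\delta^{-1/3}\}+\delta^{-1/2}.$$

**Theorem 4.3.** There are absolute constants $c,\delta_0>0$ with the following property. Let $n,d\ge1$, $\kappa\ge2$, $\delta=\epsilon/\sqrt d\le\delta_0$ and $\ell=\log(1/\delta)$. Suppose Algorithm 1 with an unbiased estimator achieves $\mathcal W_2(\mu_T,\pi)\le\epsilon$ on every instance satisfying Assumption 3.1. Then
$$T\ge c\ell,\qquad K\ge c\delta^{-1/2}.$$
If $\delta\ge n^{-4}$, then also
$$Q\ge c\,\min\{\delta^{-1},n^{2/3}\delta^{-1/3}\}\cdot\min\{1,(n^4\delta)^{1/12}\ell^{-3/4}\}.\tag{4.1}$$
For every $n$, the cost is at least $c\,\ell^{-3/4}\,\mathcal C(n,\delta)$.

**Remark 4.4.** There is no logarithmic loss when $\delta\ge n^{-3}$. The hard instances are separable, and each component has Hessian between $I/2$ and $I$. The bound therefore persists if every component is assumed strongly convex.

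**Remark 4.5.** The middle rate has the following explanation. With $Q\ge n$ queries, an estimator can learn all components only down to the spatial scale $h=n/Q$. Finer features contribute gradients of size $h$. Estimating them without bias adds variance of order $h^2/Q$ to the last proposal. We show that this variance cannot be removed, so $\delta\gtrsim n^2/Q^3$ up to logarithms.

## 5. Application to Commonly Used Stochastic Gradient Estimators

### 5.1. Review of the Estimators

CVG and SVRG both return
$$g=\nabla f(\tilde q)+\frac1B\sum_{b=1}^B\big(\nabla F_{i_b}(q)-\nabla F_{i_b}(\tilde q)\big),$$
where the indices are fresh, independent and uniform. CVG keeps $\tilde q=x^{(0)}$ and computes $\nabla f(\tilde q)$ in the free pass. SVRG with epoch length $N$ uses $\tilde q=q_{N\lfloor k/N\rfloor}$ in calls at $q_k$. We take $N$ to divide $K$, so that each proposal begins a new epoch.

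### 5.2. Convergence Results

**Theorem 5.1.** Under Assumption 3.1, if $\eta/B\le c/\kappa$, then
$$\mathcal W_2(\mu_T,\pi)\le2\sqrt{\kappa d}\,\big(1-(128\kappa)^{-1}\big)^{T/2}+C\kappa\sqrt d\,\eta^2+C\,\Gamma.$$
Here $\Gamma=\kappa^2d\eta/B$ for CVG-HMC, and $\Gamma=\kappa dN^2\eta^3/B$ for SVRG-HMC with $N$ dividing $K$.

For the complexity bounds, let $\epsilon\le1/2$ and take $T\asymp\kappa\log(\kappa d/\epsilon)$.

**Gradient complexity of CVG-HMC.** Choose $B=1$ and $K\asymp\kappa^2d/\epsilon$. The error is at most $\epsilon$, and the cost is $\widetilde O(\kappa^3d/\epsilon)$.

**Gradient complexity of SVRG-HMC.** Choose $B=1$ and $N=n$. Let $K$ be a multiple of $n$ of order
$$n+\kappa+(\kappa dn^2/\epsilon)^{1/3}+(\kappa\sqrt d/\epsilon)^{1/2}.$$
Each epoch uses $O(n)$ queries, so the cost is $O(TK)=\widetilde O(\kappa K)$.

**Corollary 5.2.** Fix $d$ and $\kappa\ge2$. For all $n$ and all sufficiently small $\epsilon$, the least cost at which Algorithm 1 with an unbiased estimator achieves error $\epsilon$ under Assumption 3.1 is $\widetilde\Theta(\mathcal C(n,\epsilon))$.

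*Proof.* Theorem 4.3 gives the lower bound. For $\epsilon\ge1/n$, use CVG-HMC. For $\epsilon\le1/n$, use SVRG-HMC and note that $n\le n^{2/3}\epsilon^{-1/3}$. ∎

## 6. Conclusion and Future Work

For fixed dimension and condition number, CVG and SVRG together are optimal, up to logarithms, among all conditionally unbiased estimators in Algorithm 1. A polynomially better rate requires biased estimates, a change to the algorithm, or stronger assumptions on the target.

Two questions remain. First, the upper and lower bounds differ in dimension, by $d^{1/2}$ in the first term and $d^{1/6}$ in the second. Second, the lower bound applies to SAGA-HMC, but we have not proved that SAGA attains it.

## A. Proof of the Main Result

The proof has three steps. A Gaussian instance forces $T$ and $K$ to be large. On a family of perturbed Gaussians, accuracy then forces the noise in the last proposal to be small. Finally, small noise requires many queries. The hypotheses of Theorem 4.3 are in force throughout Appendices A and C.

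All instances are separable, so we follow one coordinate. Up to a translation, its potential has the form $f(x)=\frac38x^2+\phi(x)$ with $|\phi'|\le1/4$.

Within a proposal, let $\zeta_0$ be the error of the estimate at $q_0$. For $1\le k<K$, let $\zeta_k$ be the average error of the two estimates at $q_k$. Put $\eta_0=\eta/2$ and $\eta_k=\eta$ for $k\ge1$. Then
$$\frac{q_{k+1}-q_k}{\eta}=p_0-\sum_{j\le k}\eta_j\big(f'(q_j)+\zeta_j\big).\tag{A.1}$$
Set $\vartheta=2\arcsin(\sqrt3\,\eta/4)$, $S_k=\eta\sin(k\vartheta)/\sin\vartheta$ and $\rho=\cos(K\vartheta)$. Solving the linear part of (A.1) gives
$$q_k=\cos(k\vartheta)q_0+S_kp_0-\sum_{j<k}\eta_jS_{k-j}\big(\phi'(q_j)+\zeta_j\big).\tag{A.2}$$
We have $K\vartheta\in[0.21,0.22]$ and $\rho\in[0.97,0.98]$. For $k\le K$, the sequence $S_k$ increases, $k\eta/2\le S_k\le k\eta$, and $\sum_{j<k}\eta_jS_{k-j}\le1/32$. We measure the noise of a proposal by
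$$V=\sum_{k<K}\big((K-k)\eta\,\eta_k\zeta_k\big)^2,$$
and write $V_*$ for its value in the last proposal.

Iterate (A.2) over proposals. Up to a term bounded by one, $x^{(T)}-\rho^Tx^{(0)}$ is the final value of a martingale whose increments are nonzero multiples of the fresh momenta and of the $\zeta_k$. Since $x^{(T)}\in L^2$, these increments are square integrable and orthogonal. When $x^{(0)}=0$, it follows that
$$\mathbb E(x^{(T-1)})^2+\mathbb EV_*\le C\big(1+\mathbb E(x^{(T)})^2\big).\tag{A.3}$$

**Lemma A.1.** We have $\rho^T\le\delta$ and $\eta^2\le C\delta$.

We now define the perturbed family. Fix $\chi\in C_c^\infty(0,1)$ with $\chi'=1$ on $[1/4,3/4]$. Divide $[1,2]$ into $m$ *cells* of length $h=1/m$, and call the middle half of a cell its *core*. For signs $s_{ij}\in\{\pm1\}$, let
$$F_i(x)=\tfrac38x^2+ah^2\sum_{j=1}^ms_{ij}\,\chi\big(m(|x|-1)-j+1\big).\tag{A.4}$$
If $a>0$ is below an absolute constant, then $F_i''\in[1/2,1]$. The average perturbation $\phi$ is even, is supported in $\{1\le|x|\le2\}$, and satisfies $|\phi'|,|\phi''|\le1/4$. In particular $\int x^2\,d\pi\le2$.

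In dimension $d$, sum such functions over the coordinates, with all signs independent and uniform. We write $\mathbb E$ for expectation on a fixed instance, and $\overline{\mathbb E}$, $\overline{\mathbb P}$ when the signs are also random. The squared errors of the coordinate marginals sum to at most $\epsilon^2$. Hence some coordinate has a marginal $\mathcal W_2$ error $e$ with $\overline{\mathbb E}e^2\le\delta^2$. We follow that coordinate.

**Lemma A.2 (Accuracy forces small noise).** There is an absolute $c_0>0$ such that the following holds. Suppose an instance satisfies $|\phi^{(2+r)}|\le\alpha h^{-r}$ for $r=0,1,2$, and
$$\beta:=\alpha\big(h^{-1/2}+\eta h^{-2}\big)\le c_0/\ell.$$
Then $\mathbb EV_*\le C(e+e^2+\delta)$.

**Lemma A.3 (Small noise requires queries).** There is an absolute $C_1$ such that, if $m\ge C_1(1+Q/n)$, $\eta\le h/C_1$ and $\overline{\mathbb E}V_*\le1/C_1$, then
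$$Q\cdot\overline{\mathbb E}V_*\ge c\,a^2h^2.$$

*Proof of Theorem 4.3.* Lemma A.1 gives the bounds on $T$ and $K$. If $\delta<n^{-4}$, then $\mathcal C(n,\delta)\le2\delta^{-1/2}$ and the proof is complete.

Assume $\delta\ge n^{-4}$. We may also assume $Q\le n^{2/3}\delta^{-1/3}$, since otherwise (4.1) holds. Choose
$$m=\lceil C_1(1+Q/n)\rceil,\qquad a=c_1\min\{1,(nh/\ell^3)^{1/2}\},$$
where $c_1$ is a small absolute constant. Then $h\ge c\delta^{1/3}$. By Lemma A.1, $\eta\le Ch^{3/2}$, and $\eta\le h/C_1$ when $\delta_0$ is small.

By Hoeffding's inequality,
$$\max_j\Big|\frac1n\sum_is_{ij}\Big|\le2\sqrt{\ell/n}$$
except with probability $2m\delta^2\le\delta$. On this event we may take $\alpha=Ca\sqrt{\ell/n}$. Then $\beta\le Cc_1/\ell\le c_0/\ell$ for a suitable $c_1$, and Lemma A.2 applies. On the complement, (A.3) gives $\mathbb EV_*\le C(1+e^2)$. Averaging over the signs yields $\overline{\mathbb E}V_*\le C\delta$.

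For small $\delta_0$, Lemma A.3 now gives
$$\delta Q\ge c\min\{h^2,\ nh^3/\ell^3\}.$$
If $Q\le n$, then $h\asymp1$. Since $\ell\le4\log n$, we obtain $Q\ge c/\delta$. If $Q>n$, then $h\asymp n/Q$, and
$$Q\ge c\min\{n^{2/3}\delta^{-1/3},\ n\delta^{-1/4}\ell^{-3/4}\}.$$
Both cases imply (4.1). Together with the bound on $K$, this gives the cost bound. ∎

## B. Proof of the Theorem in Section 5

This appendix and Appendix D do not depend on the lower bound. Let $\gamma=N(0,I)$ and $\Pi=\pi\otimes\gamma$, and let $\Phi$ be one leapfrog step with exact gradients. Put $\theta=\eta/(2B)$ and
$$\xi_i(q,y)=\nabla F_i(q)-\nabla F_i(y)-\nabla f(q)+\nabla f(y).$$
This vector has mean zero over $i$, is 2-Lipschitz in each argument, and has norm at most $2|q-y|$.

Call the update $p\leftarrow p-\theta\xi_i(q,\tilde q)$, with a fresh uniform $i$, a *kick*. A step of CVG-HMC or SVRG-HMC consists of $B$ kicks, the map $\Phi$, and $B$ further kicks. A proposal contains $1/(4\theta)$ kicks.

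**Lemma B.1.** If $\theta\le c/\kappa$, one proposal of either algorithm contracts $\mathcal W_2^2$ by the factor $1-(128\kappa)^{-1}$. With exact gradients this holds for every $K$.

**Lemma B.2.** We have $\mathcal W_2(\Phi_\#\Pi,\Pi)\le C\sqrt d\,\eta^3$.

**Lemma B.3.** Let $b_1,\dots,b_n:\mathbb R^d\to\mathbb R^d$ be $\lambda$-Lipschitz, with $|b_i(0)|\le b$ and $\sum_ib_i\equiv0$. Let $p\sim\gamma$, and let $i$ be uniform and independent of $p$. The law $\nu$ of $p+b_i(p)$ satisfies
$$\mathcal W_2(\nu,\gamma)\le C(b+\lambda\sqrt d)^2.$$

For SVRG, put $H=N\eta$, and let $y_j(q,p)$ be the position component of $\Phi^{-j}(q,p)$. Define the *memoryless run* by replacing $\tilde q$, in every kick at $q_k$, with $y_{k\bmod N}$ evaluated at the current state.

**Lemma B.4.** For $j\le N$,
$$|y_j(q,p)-q|\le2H(|p|+|\nabla f(q)|),\qquad |y_j(q,p)-y_j(q',p')|\le2|q-q'|+2H|p-p'|.$$
Moreover, the SVRG run and the memoryless run, started from $\Pi$, end one proposal within $\mathcal W_2$ distance $C\theta H^{5/2}\sqrt d$.

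*Proof of Theorem 5.1.* Suppose Markov kernels $P_r$ are $\mathcal W_2$-Lipschitz with constants $L_r\ge1$. The triangle inequality gives
$$\mathcal W_2(\Pi P_1\cdots P_R,\Pi)\le\Big(\prod_rL_r\Big)\sum_r\mathcal W_2(\Pi P_r,\Pi).\tag{B.1}$$
The map $\Phi$ has constant $1+C\eta$. A CVG kick or a memoryless kick has constant $1+C\theta^2$, because under a common index the cross term in the squared distance has mean zero. The product over one proposal is therefore at most $C$.

Integration by parts gives $\mathbb E_\pi|\nabla f|^4\le d(d+2)$ and $\mathbb E_\pi|q-x^*|^4\le\kappa^2d(d+2)$. Apply Lemma B.3 conditionally on $q$.

- For CVG, take $\lambda=0$ and $b=2\theta|q|$. One kick moves $\Pi$ by at most $C\theta^2\kappa d$.
- For the memoryless run, take $\lambda=4\theta H$ and $b=4\theta H|\nabla f(q)|$. One kick moves $\Pi$ by at most $C\theta^2H^2d$.

By (B.1) and Lemmas B.2 and B.4, one proposal moves $\pi$ by at most $C(\sqrt d\eta^2+\theta\kappa d)$ for CVG, and by at most $C(\sqrt d\eta^2+\theta H^2d)$ for SVRG. Sum these errors using Lemma B.1. The initial distance is at most $2\sqrt{\kappa d}$, which completes the proof. ∎

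For the proposal kernel $P$ with exact gradients, the same argument gives
$$\mathcal W_2(\pi P^t,\pi)\le C\kappa\sqrt d\,\eta^2\qquad(t\ge0).\tag{B.2}$$

## C. Proof of Lemmas in Appendix A

### C.1. Proof of Lemma A.1

Take $F_i(x)=\frac38|x-\mathbf 1|^2$ for every $i$, and apply (A.2) to $x-\mathbf 1$. Every coordinate of $x^{(T)}$ has mean $1-\rho^T$. By orthogonality of the martingale increments, its variance is at least
$$S_K^2\,\frac{1-\rho^{2T}}{1-\rho^2}=\frac43\cdot\frac{1-\rho^{2T}}{1-3\eta^2/16}.$$
Some coordinate has marginal error at most $\delta$. Its mean is within $\delta$ of $1$, and its standard deviation is within $\delta$ of $\sqrt{4/3}$. The first fact gives $\rho^T\le\delta$. The second then gives $\eta^2\le C\delta$. ∎

### C.2. Proof of Lemma A.2

An *exact trajectory* is a sequence $x_0,\dots,x_M$, with $M\le K$, such that
$$x_{j+1}-2x_j+x_{j-1}=-\eta^2f'(x_j)\qquad(1\le j<M).$$
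Let $X(x,p)$ be the result of a proposal from $(x,p)$ with exact gradients. Our first auxiliary lemma shows that these dynamics are nearly linear, although $\phi'''$ can be large.

**Lemma C.1.**

(i) Let $Y(v)=x_M$ for the exact trajectory with $x_0$ fixed and $x_1=x_0+\eta v$. Then $|Y''|\le C\beta(M\eta)^2$.

(ii) We have $|\partial_xX-\rho|\le\beta$ and $|\partial_x^2X|\le C\beta$. Moreover, $\partial_x^2X=0$ if the trajectory avoids $[-2,2]$.

*Proof.* We first show that every exact trajectory satisfies
$$\Big|\eta\sum_{j=1}^l\phi'''(x_j)\Big|\le C\beta\qquad(l<M).\tag{C.1}$$
By symmetry, it suffices to treat the indices with $x_j\ge1$.

These indices are consecutive. To see this, write $f'(x_j)=\lambda_jx_j$ with $\lambda_j\in[1/2,1]$. Between two such indices we have $x=\bar x+\mathcal G(\lambda x)$. Here $\bar x\ge1$ is the linear interpolant, and $\mathcal G$ is the Dirichlet Green operator of the negative second difference quotient. It has nonnegative entries and sup-norm at most $1/128$. The Neumann series gives $x\ge\bar x$.

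On these indices, the velocity $v_j=(x_{j+1}-x_j)/\eta$ decreases by at least $\eta/2$ per step. At most $4\sqrt h/\eta+1$ of them have $|v_j|\le\sqrt h$. They contribute at most $(4\sqrt h+\eta)\alpha/h\le C\beta$.

Next consider the indices with $v_j>\sqrt h$. The case $v_j<-\sqrt h$ is identical. Here $x_j$ is monotone, so the indices with $x_j\in[1,2]$ are consecutive, and the others contribute zero. The last one contributes at most $\eta\alpha/h$. For the rest, Taylor's formula gives
$$\Big|\eta\phi'''(x_j)-\frac{\phi''(x_{j+1})-\phi''(x_j)}{v_j}\Big|\le\frac{\alpha\eta}{h^2}\,|x_{j+1}-x_j|.$$
The right sides sum to at most $\alpha\eta h^{-2}$. The sequence $1/v_j$ is monotone and bounded by $h^{-1/2}$, so summation by parts bounds the sum of the fractions by $4\alpha h^{-1/2}$. This proves (C.1).

Now let $J_j$ and $J_j'$ be the first and second derivatives of $x_j$ with respect to the parameter in (i) or (ii). Then $J_0'=0$, and $J$ solves
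$$J_{j+1}-2J_j+J_{j-1}=-\eta^2f''(x_j)J_j.$$
Let $G$ solve the same recursion with $G_M=0$ and $G_{M-1}=\eta$. Differentiate the recursion for $J$, multiply by $G_j$, and sum by parts to obtain
$$J_M'=\frac{G_0J_1'}{\eta}-\eta\sum_{j=1}^{M-1}G_jJ_j^2\,\phi'''(x_j).\tag{C.2}$$
Since $0\le f''\le1$ and $M\eta\le1/4$, induction shows that $G$ is monotone with values in $[0,M\eta]$. In case (i), the same holds for $J$, and $J_1'=0$. In case (ii), $J$ is monotone with values in $[0,1]$, and $J_1'=-\eta^2\phi'''(x_0)/2$.

The maximum and total variation of $G_jJ_j^2$ are therefore at most $C(M\eta)^3$ in case (i), and at most $C$ in case (ii). Summation by parts in (C.2), together with (C.1), proves both second-derivative bounds. The vanishing statement also follows from (C.2). Finally, differentiating (A.2) with no noise gives $|\partial_xX-\rho|\le\alpha/32$. ∎

We record one more consequence of (A.2). The exact trajectory from $(x,p)$ satisfies
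$$|X(x,p)|\le2\min_k|x_k|+|p|+1.\tag{C.3}$$

The next lemma shows that the exact chain preserves the convexity of $x^2$ for many proposals. Write $Pu(x)=\mathbb Eu(X(x,p))$ with $p\sim N(0,1)$. Define $u_0(x)=x^2$ and $u_{t+1}=\rho^{-2}Pu_t$.

**Lemma C.2.** For $t\le c/\beta$, the function $u_t$ is even and satisfies $1\le u_t''\le3$ on $\mathbb R$.

*Proof.* Evenness is preserved because $X$ is odd in $(x,p)$. Suppose $1\le u_t''\le3$, so that $|u_t'(y)|\le3|y|$. We have
$$u_{t+1}''(x)=\rho^{-2}\,\mathbb E\big[u_t''(X)(\partial_xX)^2+u_t'(X)\,\partial_x^2X\big].$$
Whenever $\partial_x^2X\ne0$, (C.3) gives $|X|\le|p|+5$. Lemma C.1 therefore yields
$$\sup|u_{t+1}''-2|\le\sup|u_t''-2|+C\beta.$$
The claim follows by induction. ∎

**Lemma C.3.** Let $u$ be even with $1\le u''\le3$, and let $\beta\le c$. Every proposal satisfies
$$\mathbb Eu(q_K)\ge\mathbb E\,Pu(q_0)+\tfrac1{20}\mathbb EV-Ce^{-c/\beta^2}.$$

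*Proof.* Let $\mathbb E'$ denote expectation conditional on the history up to and including the draw of $p_0$. Let $x_k$ be the exact trajectory from $(q_0,p_0)$. Put $X=x_K$, $\Delta_k=q_k-x_k$ and $\sigma^2=\mathbb E'V$. By (A.2),
$$\Delta_k=-\sum_{j<k}\eta_jS_{k-j}\big(\phi'(q_j)-\phi'(x_j)\big)-\sum_{j<k}\eta_jS_{k-j}\zeta_j.\tag{C.4}$$
In conditional $L^2$, the first sum has norm at most $\max_j\|\Delta_j\|/128$. The second has norm at most $\sigma$, and at least $\sigma/2$ when $k=K$. Thus $\max_j\|\Delta_j\|\le2\sigma$ and $\mathbb E'\Delta_K^2\ge\sigma^2/5$. Strong convexity of $u$ gives
$$\mathbb E'u(q_K)\ge u(X)+\frac{\sigma^2}{10}-3|X|\,|\mathbb E'\Delta_K|.\tag{C.5}$$

We bound the drift $|\mathbb E'\Delta_K|$ in three ways.

(a) It is at most $C\beta\sigma^2$. Let $Y_k$ be the endpoint obtained by keeping $\zeta_0,\dots,\zeta_{k-1}$ and using exact gradients afterwards. Then $Y_0=X$, $Y_K=q_K$, and
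$$Y_{k+1}-Y_k=Y(v-\eta_k\zeta_k)-Y(v).$$
Here $Y$ is the map of Lemma C.1(i) with $M=K-k$. Both $Y$ and $v$ are determined before the calls that produce $\zeta_k$. The linear Taylor term therefore has mean zero, and the remainders sum to at most $C\beta V$.

(b) If $r=\min_k|x_k|\ge4$, it is at most $C\sigma^2/r^2$. Indeed, $\phi'(x_j)=0$, while $\phi'(q_j)\ne0$ requires $|\Delta_j|\ge r/2$. Apply Chebyshev's inequality in (C.4).

(c) It is always at most one, by (C.4).

Put $R=c/\beta$, with $c$ small enough that (a) bounds the last term of (C.5) by $\sigma^2/20$ whenever $|X|\le R$. We may assume that $\beta$ is so small that $R$ exceeds any required absolute constant.

If $|X|>R$ and $|p_0|\le|X|/2$, then (C.3) gives $r\ge|X|/5$. By (b), the last term is at most $C\sigma^2/R\le\sigma^2/20$. In the remaining case, (c) bounds it by $6|p_0|\mathbf 1\{|p_0|>R/2\}$. Taking expectations proves the lemma. ∎

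*Proof of Lemma A.2.* Let $t=\lceil\ell/\log(1/\rho)\rceil$. Then $t\le C\ell$ and $\rho^t\le\delta$, and Lemma A.1 gives $t\le T$. For small $c_0$, Lemma C.2 applies to $u_0,\dots,u_t$, and the error term of Lemma C.3 is at most $C\delta$.

Apply Lemma C.3 to the last $t$ proposals in reverse order, with $u_0,\dots,u_{t-1}$. Keep only the noise term of the last proposal. The errors form a geometric series, so
$$\mathbb E(x^{(T)})^2\ge\tfrac1{20}\mathbb EV_*+\rho^{2t}\,\mathbb Eu_t(x^{(T-t)})-C\delta.$$
Since $u_t$ is even and $1\le u_t''\le3$, we have $u_t\ge u_t(0)\ge\int u_t\,d\pi-3$ everywhere. By (B.2) with $d=1$ and $\kappa=2$,
$$\rho^{2t}\int u_t\,d\pi=\int x^2\,d(\pi P^t)\ge\int x^2\,d\pi-C\eta^2.$$
On the other hand, $\mathbb E(x^{(T)})^2\le\int x^2\,d\pi+C(e+e^2)$. Combining these inequalities with $\eta^2\le C\delta$ completes the proof. ∎

### C.3. Proof of Lemma A.3

Say that a query to $F_i$ *reveals* $s_{ij}$ if the absolute value of the chosen coordinate of the query point lies in the interior of cell $j$. A query reveals at most one sign of this coordinate, and its answer depends on no other such sign. Given the history and the revealed signs, the hidden signs are independent and uniform.

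We work in the last proposal, with $1\le k\le k_1:=\lfloor K/2\rfloor$. Suppose $q_k$ lies in the core of cell $j$. Let $M_k$ be the sum of the signs $s_{ij}$ of this cell that are first revealed during the two calls at $q_k$. Let $U_k$ be the fraction of this cell's signs that remain hidden after those calls. If $q_k$ lies in no core, put $M_k=U_k=0$.

**Step 1: a covariance identity.** We claim that
$$\overline{\mathbb E}[\zeta_kM_k]=ah\,\overline{\mathbb E}U_k.\tag{C.6}$$
Fix $i$ and $j$. Let $D$ be the event that $q_k$ lies in core $j$ and $s_{ij}$ is hidden before the calls. Let $D'\subset D$ be the event that it is still hidden afterwards. Unbiasedness on each instance gives $\overline{\mathbb E}[\zeta_ks_{ij}\mathbf 1_D]=0$.

Now flip $s_{ij}$, keeping all other randomness fixed. This preserves the probability measure and the event $D'$. On $D'$ it changes neither $q_k$ nor the returned estimates. The contribution of $s_{ij}$ to $f'(q_k)$ is $ahs_{ij}/n$, so $\zeta_k+ahs_{ij}/n$ is unchanged on $D'$. Hence
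$$\overline{\mathbb E}[\zeta_ks_{ij}\mathbf 1_{D'}]=-\frac{ah}n\,\overline{\mathbb P}(D').$$
Subtracting this from the identity for $D$ and summing over $i,j$ proves (C.6).

Each $M_k$ is a sum of fresh fair signs, each selected before it is seen. By orthogonality, $\sum_k\overline{\mathbb E}M_k^2\le Q$. Also $(K-k)\eta\ge1/8$ for $k\le k_1$. Cauchy–Schwarz in (C.6) therefore gives
$$ah\;\overline{\mathbb E}\sum_{k=1}^{k_1}\eta U_k\le8\big(Q\,\overline{\mathbb E}V_*\big)^{1/2}.\tag{C.7}$$

**Step 2: the trajectory visits unexplored cells.** By (A.3) and $\overline{\mathbb E}e^2\le1$, there is an absolute $C_2$ such that $|q_0|\le C_2$ with probability at least $1/2$. Put $A=20(C_2+4)$. Let $\mathcal E$ be the event that all of the following hold:

- $|q_0|\le C_2$;
- $p_0\in[A,A+1]$ if $q_0\le3/2$, and $-p_0\in[A,A+1]$ otherwise;
- $\max_{k\le k_1}\big|\sum_{j\le k}\eta_j\zeta_j\big|\le1$.

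By the martingale maximal inequality, the third condition fails with probability at most $64\,\overline{\mathbb E}V_*\le64/C_1$. Since $p_0$ is fresh, $\overline{\mathbb P}(\mathcal E)\ge c_2$ for all large $C_1$. Here $c_2>0$ does not depend on $C_1$.

On $\mathcal E$, summation by parts in (A.2) gives
$$|q_k-\cos(k\vartheta)q_0-S_kp_0|\le1\qquad(k\le k_1).$$
For large $C_1$ we have $S_{k_1}\ge1/20$. Thus $q_{k_1}\ge3$ if $q_0\le3/2$, and $q_{k_1}\le-3$ otherwise. The trajectory therefore crosses $[3/2,2]$ or $[1,3/2]$. By (A.1), its steps have length at most $C\eta$. Since $\eta\le h/C_1$, it visits each of at least $m/3$ cores at least $ch/\eta$ times.

The expected number of cells in which more than half of the signs are ever revealed is at most $2(Q+n)/n$. This number exceeds $m/6$ with probability at most $12/C_1$, which is below $c_2/2$ for large $C_1$. Consequently
$$\overline{\mathbb E}\sum_{k=1}^{k_1}\eta U_k\ge\frac{c_2}2\cdot\frac m6\cdot ch\cdot\frac12.$$
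The right side is a positive absolute constant because $mh=1$. Substituting into (C.7) proves the lemma. ∎

## D. Proof of Lemmas in Appendix B

Put $c_{kj}=(k-j)\eta\,\eta_j$, where $\eta_0=\eta/2$ and $\eta_j=\eta$ otherwise. Every run satisfies
$$q_k=q_0+k\eta p_0-\sum_{j<k}c_{kj}\nabla f(q_j)-M_k,\qquad\sum_{j<k}c_{kj}=\frac{(k\eta)^2}2.\tag{D.1}$$
Here $M_k$ is a sum of martingale differences: a kick $-\theta\xi$ at $q_j$, with $j<k$, contributes $(k-j)\eta\theta\xi$.

### D.1. Proof of Lemma B.1

Couple two runs from deterministic positions by using the same momentum and indices. Let $\Delta_k$ be the difference of their positions and $D_k$ the difference of their exact gradients. By (D.1),
$$\Delta_k=\Delta_0-\Sigma_k-\widetilde M_k,\qquad \Sigma_k=\sum_{j<k}c_{kj}D_j.$$
The noise term satisfies $\mathbb E\widetilde M_k=0$ and $\sigma:=\max_k\|\widetilde M_k\|\le C\sqrt\theta\max_k\|\Delta_k\|$. For small $\theta$, it follows that $\|\Delta_k-\Delta_0\|\le|\Delta_0|/15$ and $\sigma^2\le C\theta|\Delta_0|^2$.

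Let $A=\sum_jc_{Kj}\mathbb E\langle D_j,\Delta_j\rangle$. Strong convexity gives $A\ge|\Delta_0|^2/(64\kappa)$. Co-coercivity gives $|D_j|^2\le\langle D_j,\Delta_j\rangle$, so
$$\|\Sigma_k\|\le\sum_jc_{Kj}\|D_j\|\le\sqrt{A/32}.$$
With $r=\sqrt{A/32}+\sigma$, we have $\|\Delta_k-\Delta_0\|\le r$ for all $k$. Hence $\mathbb E\langle\Delta_0,\Sigma_K\rangle\ge A-r^2$, and
$$\mathbb E|\Delta_K|^2\le|\Delta_0|^2-2A+3r^2\le|\Delta_0|^2-A+6\sigma^2.$$
The claim follows when $\theta\le c/\kappa$. With exact gradients, $\sigma=0$. ∎

### D.2. Proof of Lemma B.2

We may assume that $f$ is smooth. Mollification preserves the Hessian bounds, and both measures in the statement converge in $\mathcal W_2$ as the mollification is removed.

Norms in this proof are taken in $L^2(\Pi)$. Write $U\simeq U'$ if $\|U-U'\|\le C\sqrt d\eta^3$. Let $\Psi_t(q,p)=(q_t,p_t)$ be the Hamiltonian flow, with generator $\mathcal A=p\cdot\nabla_q-\nabla f\cdot\nabla_p$. The flow preserves $\Pi$, so $\|\nabla f(q_t)\|\le\sqrt d$ and $\|q_t-q\|\le|t|\sqrt d$. For $|t|\le\eta$, the variational equation gives, in operator norm,
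$$D\Psi_t=I+O(\eta),\qquad\partial_qq_t=I+O(\eta^2),\qquad\partial_pq_t=tI+O(\eta^3).$$

Let $\tau$ be Lebesgue measure on $[0,\eta]$ minus a mass $\eta/2$ at each endpoint. It has total variation $2\eta$, and
$$\int g\,d\tau=-\frac12\int_0^\eta t(\eta-t)g''(t)\,dt.$$
Define the vector field $E=(0,\int\nabla f(q_t)\,d\tau)$ and the function $S=\int f(q_t)\,d\tau$. The field $E$ is $C\eta$-Lipschitz and satisfies $\|E\|\le2\sqrt d\eta^2$. Comparing the leapfrog formulas with the integral equations for the flow gives
$$\Phi\simeq\Psi_\eta+E\simeq\Psi_\eta\circ(\mathrm{id}+E).\tag{D.2}$$
Since $\tau$ annihilates affine functions, differentiating $S$ also gives $E\simeq(-\nabla_pS,\nabla_qS)$.

We next show that $E$ is almost orthogonal to gradients. Let $\varphi\in C_c^\infty$, and put $w=\mathcal A^2f=\nabla^2f[p,p]-|\nabla f|^2$. Integration by parts and invariance of $\Pi$ give
$$\int\big(\nabla_p\varphi\cdot\nabla_qS-\nabla_q\varphi\cdot\nabla_pS\big)d\Pi=-\int S\,\mathcal A\varphi\,d\Pi=\frac12\int_0^\eta t(\eta-t)\int w\,\mathcal A(\varphi\circ\Psi_{-t})\,d\Pi\,dt.\tag{D.3}$$

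Let $\nabla_q^*$ and $\nabla_p^*$ be the adjoints in $L^2(\Pi)$. For either variable, integration by parts and the Hessian bound give
$$\|\nabla^*U\|^2\le\|U\|^2+\|\nabla U\|^2,\tag{D.4}$$
with the Frobenius norm on matrices. Since $w=(\nabla^2f[p,p]-\Delta f)-\nabla_q^*\nabla f$, we obtain $\|w\|\le C\sqrt d$.

The operator $\mathcal A=\nabla_p^*\nabla_q-\nabla_q^*\nabla_p$ changes the Hermite degree in $p$ by one, and $w$ has degree at most two. In $\int w\,\mathcal A\psi\,d\Pi$ we may therefore replace $\psi$ by its projection $\bar\psi$ onto degrees at most three. This projection satisfies $\|\nabla\bar\psi\|\le\|\nabla\psi\|$ and $\|\nabla_p\nabla_q\bar\psi\|^2\le3\|\nabla_q\bar\psi\|^2$. By (D.4), $\|\mathcal A\bar\psi\|\le C\|\nabla\psi\|$. Substituting into (D.3) proves
$$\Big|\int\langle\nabla\varphi,E\rangle\,d\Pi\Big|\le C\sqrt d\,\eta^3\,\|\nabla\varphi\|.$$

Let $E_0$ be the projection of $E$ onto the orthogonal complement of these gradients. Then $E_0\simeq E$, $\|E_0\|\le\|E\|$, and $\operatorname{div}(\Pi E_0)=0$ in distributions.

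We use the stationary case of the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that if $E_0\in L^2(\Pi)$ and $\operatorname{div}(\Pi E_0)=0$, then there is a random absolutely continuous curve with $\dot Z_s=E_0(Z_s)$ almost everywhere and $Z_s\sim\Pi$ for all $s\in[0,1]$. For this curve,
$$\|Z_1-Z_0-E(Z_0)\|\le\|E-E_0\|+C\eta\|E_0\|\le C\sqrt d\,\eta^3.$$
By (D.2), the pair $\big(\Phi(Z_0),\Psi_\eta(Z_1)\big)$ is the required coupling. ∎

### D.3. Proof of Lemma B.3

Let $s=b+\lambda\sqrt d$. The direct coupling gives $\mathcal W_2(\nu,\gamma)\le s$, so we may assume that $s$ is below a small absolute constant. Put $Z(x)=1+|x|^2/d$. Then $\int e^{Z/4}d\gamma\le C$ uniformly in $d$.

Fix $i$ and $t\in[0,1]$. The map $\mathrm{id}+tb_i$ is bi-Lipschitz, and we write its inverse as $\mathrm{id}+v$. Then $v$ is $2\lambda$-Lipschitz, and both $|v(x)|$ and $|b_i(x+v(x))|$ are at most $2s\sqrt{Z(x)}$.

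For $|u|\le1/(5s)$, define
$$r_u(x)=\exp\big(-u\langle x,v\rangle-u^2|v|^2/2\big)\det(I+u\nabla v).$$
A change of variables gives $\int r_u\,d\gamma=1$. Moreover, $r_1$ is the density of $(\mathrm{id}+tb_i)_\#\gamma$ with respect to $\gamma$.

Put $D=\operatorname{div}v-\langle x,v\rangle$. For $\|A\|_{\rm op}\le1/2$ we have $|\log\det(I+A)-\operatorname{tr}A|\le\|A\|_F^2$. Hence
$$|\log r_u-uD|\le6u^2s^2Z.$$
Take $u=\pm1/(5s)$ and apply Cauchy–Schwarz to obtain $\int e^{|D|/(10s)}d\gamma\le C$. Since $|\log r_1|\le|D|+6s^2Z$, it follows for small $s$ that $\|r_1-1\|_{L^4(\gamma)}\le Cs$.

For a test function $\varphi$, differentiate $\varphi(p+tb_i(p))$ in $t$ and change variables. Using $\sum_ib_i=0$, we get
$$\int\varphi\,d(\nu-\gamma)=\frac1n\sum_i\int_0^1\!\!\int\big\langle\nabla\varphi(x),\ r_1(x)\,b_i(x+v(x))-b_i(x)\big\rangle\,d\gamma\,dt.$$
The second vector has length at most $2s\sqrt Z\,(|r_1-1|+\lambda)$, so its $L^2(\gamma)$ norm is at most $Cs^2$. The lemma follows from the inequality of Peyre (2018):
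$$\mathcal W_2(\nu,\gamma)\le2\sup\Big\{\int\varphi\,d(\nu-\gamma):\ \|\nabla\varphi\|_{L^2(\gamma)}\le1\Big\}.\qquad∎$$

### D.4. Proof of Lemma B.4

The inverse leapfrog map is the forward map conjugated by momentum reversal. The two bounds on $y_j$ therefore follow from (D.1) with no noise, because the weights $c_{kj}$ sum to at most $1/32$.

Equation (D.1) and the momentum update also give a stability estimate. Suppose a run lasts for time $t\le1/4$ and receives kicks of total variance $\sigma^2$. Compare it with the exact-gradient run from the same state. Their largest $L^2$ position difference $R$ satisfies $R\le t^2R/2+t\sigma$, so $R\le2t\sigma$. Their momenta, including those at half steps, differ by at most $tR+\sigma\le2\sigma$ in $L^2$.

Start SVRG from $\Pi$, and let $D=\max_k\|q_k-\tilde q\|$. The kicks of one proposal have total variance at most $\theta D^2$. The exact-gradient run has momenta of $L^2$ norm at most $C\sqrt d$. Hence
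$$D\le H\big(C\sqrt d+2\sqrt\theta D\big),$$
which gives $D\le CH\sqrt d$. The kicks of one epoch then have total variance
$$\sigma^2\le2NB\cdot4\theta^2D^2\le C\theta H^3d.$$

Let $\tilde z$ be the state at the start of an epoch, and let $z$ be the state just before a kick $j$ steps later. We have $y_j(\Phi^j\tilde z)=\tilde q$. The stability estimate and the Lipschitz bounds on $y_j$ give
$$\mathbb E|y_j(z)-\tilde q|^2\le CH^2\sigma^2\le C\theta H^5d.$$

Finally, couple the SVRG run and the memoryless run by using the same initial state and indices. Let $\mathcal D$ be their mean squared distance in phase space. An application of $\Phi$ multiplies $\mathcal D$ by at most $1+C\eta$. At a kick, the difference of the two increments has conditional mean zero, so
$$\mathcal D_{\rm after}\le(1+C\theta^2)\,\mathcal D_{\rm before}+C\theta^3H^5d.$$
There are $1/(4\eta)$ applications of $\Phi$ and $1/(4\theta)$ kicks. At the end of the proposal, $\mathcal D\le C\theta^2H^5d$, as claimed. ∎
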